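# Overlapping Batches Can Remove the Leading Bias of Optimality Gap Bounds in Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Overlapping batches were brought into stochastic programming to improve variance estimators. We show that they can also remove the $m^{-1/2}$ bias of optimality gap bounds built from sampling problems with $m$ scenarios. We consider $n$ i.i.d. observations and procedures that see only the batch gaps. Coverage is required on every problem whose cost difference at an optimal solution obeys a known bound. For bounded problems satisfying the usual functional central limit theorem, no such procedure with up to $\exp(m^{1/5})$ nonoverlapping batches can asymptotically improve on the median batch gap. In contrast, sliding windows with near-maximal overlap and a long enough sample yield a bound that exceeds the true gap by $o(m^{-1/2})$. The proof rests on an inequality for the continuation of batch statistics to negative overlap. For bounded problems of fixed dimension that are finite, or convex and Lipschitz, polynomially many random overlapping batches reduce the excess to $O(n^{-1/2}+m^{-1})$. This rate is optimal in the worst case.

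**Keywords:** Sample average approximation; Overlapping batches; Optimality gap estimation; Bias reduction; Hoeffding decomposition

## 1 Introduction

Overlapping batches, introduced by Meketon and Schmeiser [1984], reuse simulation output to estimate a variance more accurately. Love and Bayraksan [2015] carried the idea to stochastic programming with their Overlapping Multiple Replications Procedure (OMRP). They recovered the classical variance reduction for problems with a unique optimal solution that sampling identifies exponentially fast. In their experiments, overlap left the bias unchanged, and on the two hardest problems the bias appeared to matter far more than the variance. This paper asks whether overlap can do anything about the bias. We show that it can, and that the same gain is impossible with independent batches.

Consider the problem

$$z^*=\min_{x\in X}\mathbb E f(x,\xi) \tag{SP}$$

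and, for a batch of observations $\xi^1,\dots,\xi^m$, its sample average approximation

$$z_m^*=\inf_{x\in X}\frac1m\sum_{i=1}^m f(x,\xi^i). \tag{SP$_m$}$$

We take all expectations in (SP) to be finite, its minimum to be attained, and $z_m^*$ to be finite and measurable. Fix a candidate solution $\hat x\in X$ and put $g(x,\xi)=f(\hat x,\xi)-f(x,\xi)$. The optimality gap of $\hat x$ is $\mu=\max_x\mathbb Eg(x,\xi)$. Let $x^*$ be optimal and write $Y^i=g(x^*,\xi^i)$. Solving (SP$_m$) gives the *batch gap*

$$G=\sup_{x\in X}\frac1m\sum_{i=1}^m g(x,\xi^i)\ \ge\ \frac1m\sum_{i=1}^mY^i. \tag{1}$$

Thus $\mathbb EG\ge\mu$ [Mak et al., 1999; Norkin et al., 1998]. When several solutions are optimal or nearly so, $\mathbb EG-\mu$ is typically of order $m^{-1/2}$. Every average of batch gaps with fixed weights has this bias, regardless of the overlap and the total sample size $n$.

Our aim is to determine what can be certified from batch gaps when $m$ cannot be increased. Bounds based on (1) are attractive because they need no structure in $X$ or $f$, and we keep this feature. We call an upper confidence bound *honest* if it has its nominal coverage on every problem with $|Y^i-\mu|\le1$. Rescaling covers any other known bound. The results are as follows.

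1. **Nonoverlapping batches cannot remove the bias.** Suppose the costs are bounded and satisfy the usual functional central limit theorem. Let $\beta$ be the median of the limit law of $\sqrt m(G-\mu)$. Every honest bound from at most $\exp(m^{1/5})$ nonoverlapping batch gaps exceeds $\mu$ by at least $(\beta-o(1))/\sqrt m$, with asymptotic probability at least the confidence level (Theorem 3).

2. **The windows of OMRP can.** We construct an honest bound from the batch gaps that OMRP already computes. On the same problems, its excess is $o(m^{-1/2})$ when the overlap fraction tends to one and $m=\lfloor n^r\rfloor$, $0<r<1$. For any fixed $\delta>0$, a number of windows independent of $m$ gives excess at most $\delta/\sqrt m$ (Theorem 2).

3. **Unrestricted overlap attains the optimal rate.** Suppose the costs are bounded and the problem is finite, or convex and Lipschitz on a compact set, with fixed dimension. Polynomially many random batches and one linear program give an honest bound with excess $O(n^{-1/2}+m^{-1})$ (Theorem 4). Neither term can be improved in the worst case (Theorem 5). Batches of size $\sqrt n$ therefore suffice for full-sample accuracy.

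So when $\beta>0$, a fixed number of overlapping windows can certify a smaller gap than superpolynomially many independent batches of the same size.

Section 2 reviews earlier work and the Hoeffding decomposition. The two bounds are defined in §3 and analyzed in §4, where the barrier for nonoverlapping batches is also proved. Section 5 derives lower bounds on explicit test problems, and §6 concludes.

## 2 Background

### 2.1 Batching and Bias Reduction

The Multiple Replications Procedure (MRP) of Mak et al. [1999] averages independent batch gaps and adds a multiple of their standard error. OMRP uses sliding windows instead. Su et al. [2024] develop overlapping batch intervals for general functionals that obey a central limit theorem with a normal limit. Lam and Qian [2018] average over random subsamples and obtain valid bounds without uniqueness, and RoyChowdhury and Lam [2026] lower the cost of this approach. These averages are still centered at $\mathbb EG$.

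Bias can be reduced by the jackknife [Partani et al., 2006], by antithetic or Latin hypercube sampling [Freimer et al., 2012], or by partitioning the sample using a metric on scenarios [Stockbridge and Bayraksan, 2013]. Other methods solve the full sampling problem or use convexity and subgradients [Bayraksan and Morton, 2006; Lan et al., 2012; Guigues et al., 2017]. Each uses more than the gaps of equal-sized batches chosen blindly from an i.i.d. sample.

For a finite scenario set, subproblem values give deterministic bounds [Sandıkçı et al., 2013], which improve if the groups are chosen well [Ryan et al., 2020]. Bakir et al. [2020] sample partitions and recombine their subproblem values. The linear program in §3.3 is a fractional, penalized version of that idea. Its rate and optimality are, to our knowledge, new.

### 2.2 Overlap and the Hoeffding Decomposition

For a threshold $\theta$, let $F=\mathbf 1\{G\le\theta\}$. This symmetric function of the batch has an orthogonal decomposition $F=\sum_{A\subseteq\{1,\dots,m\}}F_A$. The component $F_A$ depends only on the observations indexed by $A$ and integrates to zero in each of them [Hoeffding, 1948; Efron and Stein, 1981]. Lam and Qian [2018] use this decomposition to analyze the variance of bagged optimal values.

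Put $w_d(\theta)=\sum_{|A|=d}\mathbb EF_A^2$. The vector $w(\theta)$ lies in $\Delta=\{w\in\mathbb R_+^{m+1}:\sum_d w_d\le1\}$. For $w\in\Delta$, define

$$c_s(w)=\sum_{d=0}^m w_d\frac{\binom sd}{\binom md},\qquad R_w(z)=\sum_{d=0}^m w_dz^d,$$

and write $R_\theta=R_{w(\theta)}$. If two batches share exactly $s$ observations, orthogonality and symmetry give

$$\mathbb P\{G\le\theta,\ G'\le\theta\}=c_s(w(\theta)). \tag{2}$$

If $S$ is binomial with parameters $m$ and $\rho$, then $\mathbb E\binom Sd=\binom md\rho^d$. Hence

$$R_w(\rho)=\mathbb E\,c_S(w),\qquad 0\le\rho\le1. \tag{3}$$

So $R_\theta(\rho)$ is the probability in (2) when each observation is shared independently with probability $\rho$. Finally, for real $z$, let $T_z\phi=z\phi+(1-z)\mathbb E\phi$ act on square-integrable functions of one observation. Then

$$R_\theta(z)=\langle F,T_z^{\otimes m}F\rangle. \tag{4}$$

## 3 Confidence Bounds from Overlapping Batches

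A *batch procedure* selects lists of $m$ indices from $\{1,\dots,n\}$, independently of the data. It observes the corresponding batch gaps and nothing else, and reports a number $U$. Fix $\alpha\in(0,1/2)$. The procedure is *honest* if $\mathbb P\{\mu\le U\}\ge1-\alpha$ on every problem that has an optimal solution with $|g(x^*,\xi)-\mu|\le1$ almost surely.

### 3.1 The Sliding-Window Bound

Suppose two batches were exactly antithetic, so that their sample means of $Y$ averaged to $\mu$. By (1), their gaps could not both be below $\mu$. A positive probability that both are at most $\theta$ would therefore prove $\mu\le\theta$. Such batches need not exist, but formally this probability is $R_\theta(-1)$. Sliding windows estimate $R_\theta$ on $[0,1]$, and we extrapolate from there to a point near $-1$.

As in OMRP, let $G_j$ be the gap of observations $\gamma(j-1)+1,\dots,\gamma(j-1)+m$, where $\gamma$ is the nonoverlap parameter. Assume that $\gamma$ divides $m$ and $n\ge4m$. Put

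$$N=\frac m\gamma,\qquad K=\Big\lfloor\frac n{2m}\Big\rfloor-1,\qquad \tau=\sqrt{\frac{\log(3(N+1)/\alpha)}K}.$$

For $\ell=0,\dots,N$, define

$$\hat c_\ell(\theta)=\frac1{2NK}\sum_{j=1}^{2NK}\mathbf 1\{G_j\le\theta,\ G_{j+\ell}\le\theta\}.$$

These estimates use $(2K+1)N$ windows, all within the sample. The weights compatible with them form the polytope

$$\mathcal W(\theta)=\{w\in\Delta:\ |c_{m-\ell\gamma}(w)-\hat c_\ell(\theta)|\le\tau,\ \ \ell=0,\dots,N\}.$$

Call $(\theta,\eta,L)\in\mathbb R\times(0,1]\times(0,\infty)$ *admissible* if $R_w(-e^{-\eta})\ge e^{-L}$ for all $w\in\mathcal W(\theta)$. This is checked by a linear program. The sliding-window bound is

$$U_S=\inf\Big\{\theta+\sqrt{\frac{8\eta L}m}+\frac{2L}{\eta m}\ :\ (\theta,\eta,L)\text{ admissible}\Big\}, \tag{5}$$

with $\inf\emptyset=\infty$. It suffices to let $\theta$ range over the observed gaps.

### 3.2 The Recombined Bound

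Draw $B$ batches independently, each consisting of $m$ indices sampled uniformly with replacement from $\{1,\dots,n\}$. Let $G_b$ be the gap of batch $b$, and let $\pi_b\in\mathbb R^n$ list the relative frequencies of the indices in it. Put $\pi_0=(1/n,\dots,1/n)$. Bagging gives the batches equal weights. We choose the weights by the linear program

$$\widetilde G=\min_{\lambda\ge0,\ \sum_b\lambda_b=1}\ \sum_{b=1}^B\lambda_bG_b+\Big\|\sum_{b=1}^B\lambda_b\pi_b-\pi_0\Big\|_1, \tag{6}$$

and report $U_R=\widetilde G+\sqrt{2\log(2/\alpha)/n}$.

## 4 Theoretical Results

We first prove the inequality behind (5) and use it to analyze sliding windows. We then turn to nonoverlapping batches, and finally to the recombined bound.

### 4.1 Assumptions

The coverage statements use only A1. The other assumptions concern tightness.

**A1** The observations are i.i.d., and $|g(x^*,\xi)-\mu|\le1$ almost surely for some optimal solution $x^*$.

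**A2** $X$ is a compact metric space, $g(\cdot,\xi)$ is continuous, and $|g(x,\xi)-\mathbb Eg(x,\xi)|\le1$ for all $x$ and $\xi$. The processes $Z_m=m^{-1/2}\sum_{i=1}^m[g(\cdot,\xi^i)-\mathbb Eg(\cdot,\xi)]$ converge in distribution in $C(X)$ to a centered Gaussian process $Z$.

**A3** There are a constant $\Lambda$ and a vector $\zeta(\xi)\in\mathbb R^p$, with $\mathbb E\zeta=0$ and $\|\zeta\|\le1$, such that every batch satisfies

$$G\le\frac1m\sum_{i=1}^mY^i+\Lambda\Big\|\frac1m\sum_{i=1}^m\zeta(\xi^i)\Big\|.$$

The convergence in A2 holds if $X$ is finite. It also holds if $X$ is a compact Euclidean set and $g(\cdot,\xi)$ has a square-integrable Lipschitz constant [Shapiro et al., 2009, §5.1.2].

For bounded costs, A3 holds if $X$ is finite: stack the centered differences $g(x,\xi)-g(x^*,\xi)$ and rescale. More generally, let $X$ be a finite union of compact convex sets $X_j$, with $f(\cdot,\xi)$ convex and uniformly Lipschitz on a convex neighborhood of each. Let $x_j$ minimize $\mathbb Ef$ on $X_j$. Interchanging subdifferential and expectation gives subgradients $s_j(\xi)\in\partial f(x_j,\xi)$ with $\langle\mathbb Es_j,x-x_j\rangle\ge0$ on $X_j$ [Shapiro et al., 2009, §7.2.4]. Hence

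$$g(x,\xi)\le g(x_j,\xi)-\langle s_j(\xi)-\mathbb Es_j,\,x-x_j\rangle,\qquad x\in X_j.$$

Stacking the centered $s_j$ and the centered $g(x_j,\xi)-g(x^*,\xi)$ yields A3. Neither A2 nor A3 requires a unique optimal solution.

### 4.2 Gaussian Counterparts

Under A2, let $X^*$ be the optimal set, $h(z)=\max_{x\in X^*}z(x)$, and $H=h(Z)$. For an independent copy $Z'$ of $Z$, put $Z^{(\rho)}=\rho Z+\sqrt{1-\rho^2}Z'$. Define $\nu(\varepsilon)=\mathbb P\{\|Z\|_\infty\le\varepsilon/2\}$. This is positive for $\varepsilon>0$, because the support of a centered Gaussian measure on a separable Banach space contains the origin [Bogachev, 1998].

**Lemma 1.** *Suppose A1 and A2 hold.*

*(i) If two batches share each observation independently with probability $\rho$, then $\sqrt m(G-\mu,G'-\mu)\Rightarrow(h(Z),h(Z^{(\rho)}))$.*

*(ii) For a Borel set $A\subseteq C(X)$, the function $\Gamma_A(\rho)=\mathbb P\{Z\in A,Z^{(\rho)}\in A\}$ on $[-1,1]$ is a power series with nonnegative coefficients summing to at most one. If $A$ contains $\{\|z\|_\infty\le\varepsilon\}$, then $\Gamma_A\ge\nu(\varepsilon)^2$ on $[-1,1]$.*

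*Proof.* (i) The two centered processes are tight by A2. The multivariate central limit theorem identifies their joint limit as $(Z,Z^{(\rho)})$. The maximum functional has Hadamard directional derivative $h$ at $\mathbb Eg(\cdot,\xi)$, so the delta method applies, as in Shapiro et al. [2009, Theorem 5.7].

(ii) By Mehler's formula, the coefficient of $\rho^d$ is the squared norm of the projection of $\mathbf 1_A(Z)$ on the $d$th Wiener chaos [Bogachev, 1998]. These coefficients sum to $\mathbb P\{Z\in A\}$. If $Z$ and $Z'$ have norm at most $\varepsilon/2$, then $Z$ and $Z^{(\rho)}$ both lie in $A$. $\square$

### 4.3 An Inequality for Negative Overlap

For negative $z$, the operator $T_z$ generally does not preserve positivity, so (4) is not a probability. The antithetic argument of §3.1 nevertheless has a finite-sample version.

**Theorem 1.** *Suppose A1 holds. Let $\theta\in\mathbb R$, $\eta\in(0,1]$ and $L>0$. If $R_\theta(-e^{-\eta})\ge e^{-L}$, then*

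$$\mu\le\theta+\sqrt{\frac{8\eta L}m}+\frac{2L}{\eta m}.$$

*Proof.* Put $\rho=e^{-\eta}$ and $y=g(x^*,\xi)-\mu$. Fix $0<\lambda\le\eta/4$, and set $v=e^{-\lambda y}$ and $a=8\eta\lambda^2$. Note that $a\le2\lambda$. We claim that the self-adjoint operator $M\phi=vT_{-\rho}(v\phi)$ satisfies

$$\|M\|\le e^a. \tag{7}$$

Its quadratic form is

$$\langle\phi,M\phi\rangle=(1+\rho)(\mathbb Ev\phi)^2-\rho\,\mathbb Ev^2\phi^2 .$$

This is at least $-\mathbb E\phi^2$, since $\rho v^2\le e^{2\lambda-\eta}\le1$. For the upper bound, the Cauchy–Schwarz inequality gives

$$(1+\rho)(\mathbb Ev\phi)^2\le\mathbb E\,q(a+2\lambda y)\cdot\mathbb E\big[(e^a+\rho v^2)\phi^2\big],\qquad q(u)=\frac{1+\rho}{\rho+e^u}.$$

So (7) follows if $\mathbb Eq(a+2\lambda y)\le1$. We have $q(0)=1$ and $q'(0)=-1/(1+\rho)$. For $u\le\eta$,

$$q''(u)=\frac{(1+\rho)e^u}{(\rho+e^u)^2}\tanh\frac{u+\eta}2\le\frac{1+\rho}{4\rho}\,\eta\le\eta .$$

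Since $a+2\lambda y\le4\lambda\le\eta$ and $\mathbb Ey=0$, Taylor's theorem yields

$$\mathbb Eq(a+2\lambda y)\le1-\frac a2+\frac\eta2(a^2+4\lambda^2)\le1-\frac a2+4\eta\lambda^2=1.$$

This proves (7).

Let $\varepsilon=\mu-\theta$. By (1), $F$ vanishes unless $\sum_iy(\xi^i)\le-m\varepsilon$. Therefore $F_\lambda=F\exp(\lambda\sum_iy(\xi^i))$ has norm at most $e^{-\lambda m\varepsilon}$. By (4) and (7),

$$e^{-L}\le R_\theta(-\rho)=\langle F_\lambda,M^{\otimes m}F_\lambda\rangle\le\exp(-2\lambda m\varepsilon+8m\eta\lambda^2).$$

Thus $\varepsilon\le L/(2\lambda m)+4\eta\lambda$. Taking $\lambda=\min\{\eta/4,\sqrt{L/(8\eta m)}\}$ completes the proof. $\square$

For comparison, Hoeffding's inequality shows that $\mathbb P\{G\le\theta\}\ge e^{-L}$ implies $\mu\le\theta+\sqrt{2L/m}$. Theorem 1 gains a factor of order $\sqrt\eta$ in the leading term, and this factor can be made arbitrarily small.

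### 4.4 Bias Removal by Sliding Windows

Two lemmas control the estimation and the extrapolation of $R_\theta$. Write $\kappa=2\tau+\gamma/m$.

**Lemma 2.** *Under i.i.d. sampling, the event $\mathcal E$ that $w(\theta)\in\mathcal W(\theta)$ for all $\theta$ has probability at least $1-\alpha$. Moreover, any $w,w'\in\mathcal W(\theta)$ satisfy*

$$(1-\rho)|R_w(\rho)-R_{w'}(\rho)|\le\kappa,\qquad0\le\rho\le1.$$

*Proof.* Fix $\ell$ and split the indices $j$ into residue classes modulo $2N$. Each class contains $K$ independent copies of $\max(G_j,G_{j+\ell})$. By (2), the error $E_\ell=\sup_\theta|\hat c_\ell(\theta)-c_{m-\ell\gamma}(w(\theta))|$ is at most the average of the $2N$ corresponding Kolmogorov–Smirnov statistics. Each such statistic $D$ satisfies $\mathbb P\{D>t\}\le2e^{-2Kt^2}$ [Massart, 1990], so $\mathbb Ee^{KD^2}\le3$. The inequalities of Jensen and Markov give $\mathbb P\{E_\ell>\tau\}\le3e^{-K\tau^2}=\alpha/(N+1)$. A union bound proves the first claim.

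For $w\in\Delta$, the sequence $c_s(w)$ is nondecreasing and convex in $s$, with values in $[0,1]$. Let $s_0$ be the largest multiple of $\gamma$ not exceeding $s$. If $s_0<s$, convexity gives

$$0\le c_s(w)-c_{s_0}(w)\le\frac{s-s_0}{m-s_0}\le\frac\gamma{m-s+1}.$$

Hence $|c_s(w)-c_s(w')|\le2\tau+\gamma/(m-s+1)$ for all $s$. Now use (3) and the binomial bound $\mathbb E(m-S+1)^{-1}\le[(m+1)(1-\rho)]^{-1}$. $\square$

The next argument uses complex analysis to bound the error of a linear programming estimator. The technique is familiar from population recovery [Moitra and Saks, 2013; Polyanskiy et al., 2017].

**Lemma 3.** *Let $P$ and $Q$ be power series, each with nonnegative coefficients summing to at most one. If $(1-\rho)|P(\rho)-Q(\rho)|\le\epsilon\le1$ on $[0,1]$, then*

$$|P(-e^{-\eta})-Q(-e^{-\eta})|\le4\epsilon^{\eta/4},\qquad0<\eta\le1.$$

*Proof.* The function $V(u)=(1-u^2)(P-Q)(u^2)$ is holomorphic on the upper half of the unit disc and continuous on its closure. Its modulus is at most $4$ everywhere and at most $\epsilon$ on the diameter. The harmonic measure of the diameter is $\omega(u)=1-\frac2\pi\arg\frac{1+u}{1-u}$. The maximum principle for $\log|V|$ gives $|V(u)|\le4\epsilon^{\omega(u)}$. At $u=ie^{-\eta/2}$ we have $1-u^2\ge1$ and

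$$\omega(u)=1-\frac4\pi\arctan e^{-\eta/2}=\frac2\pi\int_0^{\eta/2}\frac{dt}{\cosh t}\ge\frac\eta4 .\qquad\square$$

**Theorem 2.** *Suppose A1 holds, $\gamma$ divides $m$, and $n\ge4m$.*

*(i) $\mathbb P\{\mu\le U_S\}\ge1-\alpha$. That is, $U_S$ is honest.*

*(ii) Suppose A2 also holds. For every $\delta>0$ there is $\kappa_0>0$, depending on $\delta$ and the problem, such that $\kappa\le\kappa_0$ implies*

$$\mathbb P\{\mu\le U_S\le\mu+\delta/\sqrt m\}\ge1-\alpha. \tag{8}$$

*(iii) Suppose A2 holds with $X$ finite, and let $\gamma=1$ and $m=\lfloor n^r\rfloor$, $0<r<1$. For all large $m$, (8) holds with*

$$\delta=C|X|\frac{\log\log m}{\sqrt{\log m}},$$

*where $C$ depends only on $r$.*

*Proof.* We work on the event $\mathcal E$ of Lemma 2.

(i) Every admissible triple satisfies the hypothesis of Theorem 1, so $\mu\le U_S$.

(ii) Choose $\varepsilon\in(0,\delta/2)$ with $\mathbb P\{H=\varepsilon\}=0$. Define $L$ by $2e^{-L}=\nu(\varepsilon)^2$, and choose $\eta\in(0,1]$ with $\sqrt{8\eta L}\le\delta/4$. Put $\theta=\mu+\varepsilon/\sqrt m$ and $A=\{z:h(z)\le\varepsilon\}$.

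By Lemma 1(i), $R_\theta\to\Gamma_A$ on $[0,1]$ as $m\to\infty$. These functions are bounded by one on the unit disc, so Vitali's theorem extends the convergence to the open disc. By Lemma 1(ii), $R_\theta(-e^{-\eta})\ge\frac32e^{-L}$ for all large $m$. For such $m$ and $\kappa\le1$, Lemmas 2 and 3 give

$$R_w(-e^{-\eta})\ge\tfrac32e^{-L}-4\kappa^{\eta/4},\qquad w\in\mathcal W(\theta).$$

Since $m\ge1/\kappa$, a small enough $\kappa$ makes $(\theta,\eta,L)$ admissible and also makes $2L/(\eta\sqrt m)\le\delta/4$. Substitution in (5) proves (8).

(iii) Put $\varepsilon=1/\log m$ and $\theta=\mu+\varepsilon/\sqrt m$. Then $\{G\le\theta\}=\{Z_m\in A\}$, where

$$A=\{z:\ z(x)\le\varepsilon+\sqrt m(\mu-\mathbb Eg(x,\xi))\text{ for all }x\in X\}.$$

This set is convex and contains $\{\|z\|_\infty\le\varepsilon\}$.

We use the following result of Bentkus [2003]. For i.i.d. centered vectors in $\mathbb R^p$ with identity covariance and third absolute moment $\beta_3$, the normal approximation to the normalized sum has error at most $400p^{1/4}\beta_3/\sqrt m$ on every convex set.

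Let $V$ be the centered vector $(g(x,\xi))_{x\in X}$, standardized on the range of its covariance matrix. Let $V'$ equal $V$ with probability $\rho<1$ and be an independent copy otherwise. The vector

$$\Big(\frac{V+V'}{\sqrt{2+2\rho}},\ \frac{V-V'}{\sqrt{2-2\rho}}\Big)$$

has identity covariance and third absolute moment $O((1-\rho)^{-1/2})$. Consequently $(1-\rho)|R_\theta(\rho)-\Gamma_A(\rho)|\le C_1/\sqrt m$ on $[0,1]$. If the covariance matrix is zero, this holds trivially.

Let $b=\min\{1,1/r-1\}/3$. Both $\kappa$ and $C_1/\sqrt m$ are at most $m^{-b}$ for large $m$. Take $L=3|X|\log\log m$ and $\eta=8L/(b\log m)$, which is eventually at most one. A centered Gaussian vector lies in a centered box with probability at least the product of the marginal probabilities [Šidák, 1967]. Thus $\nu(\varepsilon)^2\ge(\varepsilon/3)^{2|X|}\ge2e^{-L}$ for large $m$. Two applications of Lemma 3 give, for every $w\in\mathcal W(\theta)$,

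$$R_w(-e^{-\eta})\ge2e^{-L}-8m^{-b\eta/4}=2e^{-L}-8e^{-2L}\ge e^{-L}.$$

The triple is admissible, and (5) yields

$$\sqrt m(U_S-\mu)\le\frac1{\log m}+\frac{8L}{\sqrt{b\log m}}+\frac{b\log m}{4\sqrt m}.\qquad\square$$

If $m=\lfloor n^r\rfloor$ and $\gamma/m\to0$, then $\kappa\to0$, so part (ii) gives excess $o(m^{-1/2})$. Also, $\kappa$ depends only on $N$, $K$ and $\alpha$. For a given $\delta$, a fixed number of windows therefore suffices as $m$ grows through multiples of $N$. In part (iii), the threshold on $m$ depends on the problem only through the law of the centered costs, so near ties are covered uniformly.

### 4.5 The Barrier for Nonoverlapping Batches

Let $\beta=\inf\{t:\mathbb P\{H\le t\}\ge1/2\}$. It is positive whenever two optimal solutions have nonconstant cost differences $g(x,\xi)$ with correlation less than one, because then $\mathbb P\{H\le0\}<1/2$.

**Theorem 3.** *Suppose A1 and A2 hold. For each $m$, let $U_m$ come from an honest batch procedure that uses at most $\exp(m^{1/5})$ batches of size $m$ and uses no observation twice. Then, for every $\delta<\beta$,*

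$$\liminf_{m\to\infty}\mathbb P\{U_m\ge\mu+\delta/\sqrt m\}\ge1-\alpha.$$

*Proof.* We may assume $0<\delta<\beta$. We construct a second problem with gap $\mu+\delta/\sqrt m$ whose batch gap has almost the same law as $G$. Let $\Phi$ be the standard normal distribution function.

*Step 1: a normal law below $H$.* Let $s_+$ be the largest standard deviation of $Z(x)$ over $x\in X^*$. Let $s_-$ be the infimum of the standard deviations of finite convex combinations of these variables. Then $s_-<s_+\le1$. Indeed, if $s_-=s_+$, the parallelogram law forces all these variables to coincide, and $\beta=0$.

Put $\varphi(z)=\inf\{t:\mathbb P\{H\le t\}\ge\Phi(z)\}$, so that $\varphi(0)=\beta$. The inequality of Ehrhard [1983] says that $t\mapsto\Phi^{-1}(\mathbb P\{H\le t\})$ is concave. Hence $\varphi$ is convex. Let $s$ be a subgradient of $\varphi$ at zero. The Gaussian isoperimetric inequality [Borell, 1975] gives $\varphi(z)\le\beta+s_+z$ for $z>0$, so $s\le s_+$.

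We also have $s\ge s_-$. This is clear if $s_-=0$. Otherwise, let $s_-W$ be the element of least norm in the closed convex hull of $\{Z(x):x\in X^*\}$ in $L^2$. Then $W$ is standard normal. On $X^*$ we can write $Z(x)=a(x)W+Z^\perp(x)$, with $a(x)\ge s_-$ and $Z^\perp$ independent of $W$. Replacing $W$ by $W-u$, $u>0$, lowers $H$ by at least $s_-u$. Under this shifted law, the event $\{H\le\beta-s_-u\}$ has probability at least $1/2$. By the Neyman–Pearson lemma, its original probability is at least $\Phi(-u)$. Thus $\beta-su\le\varphi(-u)\le\beta-s_-u$, as required.

Since $H$ dominates each convex combination, $\varphi(z)\ge\max(s_-z,s_+z)\ge(s_-+s_+)z/2$. Average this inequality, with a small positive weight, with $\varphi(z)\ge\beta+sz$. We obtain $\delta'>\delta$ and $\sigma\in(s_-,s_+)$ such that $\varphi(z)\ge\delta'+\sigma z$ for all $z$. Therefore

$$\mathbb P\{H\le t\}\le\Phi((t-\delta')/\sigma),\qquad t\in\mathbb R. \tag{9}$$

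*Step 2: comparison at finite $m$.* Let $H_m=\sqrt m(G-\mu)$ and $D_m=\delta+\sigma m^{-1/2}\sum_{i=1}^me_i$, where the $e_i$ are independent random signs. We claim that, for large $m$,

$$\mathbb P\{H_m\le t\}\le\mathbb P\{D_m\le t\},\qquad|t|\le m^{1/8}. \tag{10}$$

On any fixed bounded interval, this follows from $H_m\Rightarrow H$, (9), the central limit theorem, and $\delta'>\delta$.

For the tails we use Cramér's theorem [Petrov, 1975, Chapter VIII]. For a normalized sum of bounded, centered, nondegenerate i.i.d. variables, the ratio of either tail probability to its normal approximation tends to one, uniformly on ranges of size $o(m^{1/6})$. A convex combination of optimal solutions shows that $H_m$ dominates a normalized centered sum with standard deviation $\sigma_1<\sigma$. A single optimal solution gives another such sum, with standard deviation $s_+>\sigma$. For a large fixed $t_0$, all large $m$, and $t_0\le t\le m^{1/8}$, it follows that

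$$\mathbb P\{H_m\le-t\}\le2\Phi(-t/\sigma_1)\le\tfrac12\Phi(-(t+\delta)/\sigma)\le\mathbb P\{D_m\le-t\},$$

$$\mathbb P\{H_m>t\}\ge\tfrac12\Phi(-t/s_+)\ge2\Phi(-(t-\delta)/\sigma)\ge\mathbb P\{D_m>t\}.$$

If $\sigma_1=0$, the first probability is zero. This proves (10).

*Step 3: the second problem.* Let its scenarios $(e,u)$ be uniform on $\{-1,1\}\times[0,1]$. Besides $\hat x$, for which $g=0$, include a decision $x^\circ$ with $g(x^\circ,(e,u))=\mu+\delta/\sqrt m+\sigma e$. Its batch mean is $\mu+D_m/\sqrt m$.

The fractional part of $\sum_iu_i$ is uniform and independent of the signs. Use it to randomize the probability integral transform of $D_m$. This gives a uniform variable $V$, a symmetric function of the batch, such that $D_m$ is the $V$-quantile of its own law. Let $H'$ be the $V$-quantile of the law of $H_m$. Define

$$G'=\mu+\max(H',D_m)/\sqrt m.$$

After a change on a null set, $G'$ takes values in a bounded interval $[0,M_0]$. By (10), $H'<D_m$ is possible only if $H'<-m^{1/8}$ or $D_m>m^{1/8}$. Hoeffding's inequality and (1) show that the laws of $G'$ and $G$ are within total variation distance $2\exp(-(m^{1/8}-\delta)^2/2)$.

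For each set $A$ of $m$ distinct scenarios, add a decision $x_A$. Let $g(x_A,\xi)=G'(A)$ if $\xi\in A$, and $g(x_A,\xi)=-mM_0$ otherwise. Take $f=-g$. A batch is almost surely such a set $A$. On this batch, $x_A$ has mean $G'(A)$, every other added decision has negative mean, and $x^\circ$ and $\hat x$ have means at most $G'(A)$. The batch gap is therefore $G'$.

Each $x_A$ has $\mathbb Eg(x_A,\xi)<0$. So $x^\circ$ is optimal, A1 holds, and the true gap is $\mu+\delta/\sqrt m$. On this problem, honesty gives $U_m\ge\mu+\delta/\sqrt m$ with probability at least $1-\alpha$. The batches are independent in both problems. The total variation distance between the two vectors of gaps is thus at most $2\exp(m^{1/5}-(m^{1/8}-\delta)^2/2)$, which tends to zero. $\square$

In the Gaussian limit, the same ambiguity already arises from a one-dimensional convex program. Let $\xi$ be standard normal, let $\varphi^*$ be the convex conjugate of $\varphi$, and maximize the mean of $\mu+x\xi-\varphi^*(x)/\sqrt m$ over $x$. The batch value has exactly the law of $\mu+H/\sqrt m$, while the true value is $\mu+\beta/\sqrt m$.

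### 4.6 The Rate of the Recombined Bound

We need a lower bound on the probability that a random batch is almost perfectly balanced. It must be uniform over distributions, including lattice and degenerate ones. The test function in the proof is of the type used in linear programming bounds for sphere packings; see Cohn and Elkies [2003].

**Lemma 4.** *For each $p$ there are $a_0,c_0>0$ with the following property. If $S_m$ is a sum of $m$ i.i.d. centered vectors in $\mathbb R^p$ of norm at most one, then*

$$\mathbb P\{\|S_m\|\le a\}\ge c_0\min(1,a/\sqrt m)^p,\qquad a\ge a_0.$$

*Proof.* All constants depend only on $p$. Let $u(t)=\prod_i\cos t_i$ on $[-\pi/2,\pi/2]^p$ and $u=0$ elsewhere. In the sense of distributions, $\nabla^2u+pu$ is a finite nonnegative measure on the boundary of this cube, where $\nabla^2$ is the Laplacian. Hence $\psi=u*(\nabla^2u+2pu)$ is continuous, nonnegative, positive at zero, and supported on $Q=[-\pi,\pi]^p$. Its Fourier transform is

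$$\hat\psi(x)=(2p-\|x\|^2)\,\hat u(x)^2.$$

This is at most $\hat\psi(0)$ everywhere and is nonpositive for $\|x\|^2\ge2p$. Put $b=\sqrt{2p}/a$, and let $\chi$ and $\Sigma$ be the characteristic function and covariance matrix of a summand. Then

$$\hat\psi(0)\,\mathbb P\{\|S_m\|\le a\}\ge\mathbb E\hat\psi(bS_m)=\int_Q\psi(t)\chi(bt)^m\,dt. \tag{11}$$

Let $q(t)=mb^2t^{\mathsf T}\Sigma t/2$ and $I=\int_Qe^{-q/2}$. A summand $V$ satisfies $\mathbb E|\langle t,V\rangle|^3\le\|t\|\,t^{\mathsf T}\Sigma t$. For small $b$, Taylor expansion therefore gives $m\log\chi(bt)=-q(t)(1+O(b))$ uniformly on $Q$. It follows that $|\chi(bt)^m-e^{-q(t)}|\le Cb\,e^{-q(t)/2}$.

Choose $\iota\in(0,1/2]$ such that $\psi\ge\psi(0)/2$ on $\iota Q$. Rescaling gives

$$\int_Q\psi e^{-q}\ge\tfrac12\psi(0)\iota^p\int_Qe^{-\iota^2q}\ge\tfrac12\psi(0)\iota^pI.$$

For $a_0$ large, the right side of (11) is thus at least a positive constant times $I$. Finally, $q(t)\le pm\|t\|^2/a^2$, so $I\ge c\min(1,a/\sqrt m)^p$. $\square$

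**Theorem 4.** *The bound $U_R$ is honest for all $m$, $n$ and $B$. Under A1 and A3, there is a constant $C$, depending only on $p$, $\Lambda$ and $\alpha$, such that the following holds. If $m\ge2$ and $B\ge Cn\log m$, then with probability at least $1-\alpha$,*

$$0\le U_R-\mu\le C\left[\frac1{\sqrt n}+\frac1m+\frac1{\sqrt m}\Big(\frac{n\log m}B\Big)^{1/(p+1)}\right]. \tag{12}$$

*Proof.* Let $y=(Y^i-\mu)_{i\le n}\in[-1,1]^n$. By (1), $G_b\ge\mu+\pi_b\cdot y$. Hölder's inequality in (6) gives $\widetilde G\ge\mu+\pi_0\cdot y$. By Hoeffding's inequality, $U_R\ge\mu$ except with probability $\alpha/2$.

For the upper bound, write $\pi\cdot\zeta=\sum_i\pi_i\zeta(\xi^i)$. The minimax theorem gives

$$\widetilde G=\max_{z\in[-1,1]^n}\ \min_b\ \{G_b+(\pi_b-\pi_0)\cdot z\}.$$

Apply A3 and put $v=y+z$ to obtain

$$\widetilde G-\mu\le\pi_0\cdot y+\Lambda\|\pi_0\cdot\zeta\|+\max_{v\in[-2,2]^n}\min_b\big\{(\pi_b-\pi_0)\cdot v+\Lambda\|(\pi_b-\pi_0)\cdot\zeta\|\big\}. \tag{13}$$

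By Chebyshev's inequality, the first two terms sum to at most $(1+\Lambda)\sqrt{8/(\alpha n)}$, except with probability $\alpha/4$.

Now condition on the observations and fix $v$. For a uniform index $i$, the vector $\frac15(v_i-\pi_0\cdot v,\ \zeta(\xi^i)-\pi_0\cdot\zeta)$ is centered and has norm at most one. Apply Lemma 4 in dimension $p+1$, with

$$a=\max\big\{a_0,\ \sqrt m\,(C_1n\log m/B)^{1/(p+1)}\big\}.$$

If $B\ge C_1n\log m$, each batch makes the expression in braces in (13) at most $5(1+\Lambda)a/m$ with probability at least $c_0C_1n\log m/B$. The probability that no batch does so is at most $m^{-c_0C_1n}$.

Take a union bound over the $(4m+1)^n$ points of the grid of mesh $1/m$ in $[-2,2]^n$. For $C_1$ large, the total failure probability is at most $\alpha/4$. Rounding $v$ to the grid changes the expression by at most $1/m$. The last term of (13) is therefore at most $[1+5(1+\Lambda)a]/m$, which proves (12). $\square$

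With $B\ge Cn\,m^{(p+1)/2}\log m$, the excess is $O(n^{-1/2}+m^{-1})$. The procedure does not use $\zeta$ or $\Lambda$, and it keeps its coverage if A3 fails.

## 5 Results for Test Problems

This section is analytical; we report no numerical experiments.

### 5.1 Two Tied Solutions

Let $X=\{\hat x,x_1,x_2\}$ and $g(x_j,\xi)=1+\xi_j$, where $\xi_1,\xi_2$ are independent random signs. Then $\mu=1$, and $H$ is the maximum of two independent standard normal variables. The MRP point estimator has bias asymptotic to $(\pi m)^{-1/2}\approx0.564/\sqrt m$. The constant in Theorem 3 is $\beta=\Phi^{-1}(2^{-1/2})\approx0.545$.

Honest processing of the MRP gaps can thus remove less than 4% of the leading bias. Sliding windows remove all of it asymptotically. Recombination with $n=m^2$ and polynomially many batches leaves an excess of order $1/m$.

### 5.2 Lower Bounds for Arbitrary Overlap

In each problem below, $\hat x=0$, $f=-g$ and $\mu=0$.

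| Problem | Feasible set and cost difference | Distribution of $\xi$ | Level $t$ |
|---|---|---|---|
| P1 | $X=[-1,1]$, $g=x\xi$ | Bernoulli$(\frac1{2m})$ minus its mean | $1/(2m)$ |
| P2 | $X=[-1,1]$, $g=x\xi$ | uniform on $\{-\frac12,\frac12\}$ | $\alpha/(2\sqrt n)$ |
| P3 | $X$ the unit $\ell_1$ ball in $\mathbb R^p$, $g=\langle x,\xi\rangle$ | uniform on $[-1,1]^p$ | $(\alpha/B)^{1/p}/(4\sqrt m)$ |
| P4 | $X=\{0\}\cup\{\pm1/j:j\ge1\}$, $g(\pm1/j,\xi)=\pm\xi_j/j^2$ | $\xi_j$ i.i.d. uniform on $[-1,1]$ | $1/(8\lceil\log_2(B/\alpha)\rceil^2\sqrt m)$ |

P1 and P2 satisfy A3 with $p=\Lambda=1$, and P3 satisfies it with $\Lambda=\sqrt p$. In P4, $g(\cdot,\xi)$ is 4-Lipschitz on a compact subset of $\mathbb R$, so A2 holds.

**Theorem 5.** *Consider any honest batch procedure with $B$ batches of size $m$ drawn from $n$ observations, with arbitrary overlap and repeated indices allowed. On each of P1–P4, $\mathbb P\{U\ge t\}\ge1-2\alpha$ for the level $t$ in the table.*

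*Proof.* For P2, change $\mathbb P\{\xi=1/2\}$ to $1/2+t$. The new problem satisfies A1 and has gap $t$. The Kullback–Leibler divergence of the new sample from the original is at most $4nt^2=\alpha^2$. By Pinsker's inequality, their total variation distance is at most $\alpha$. Honesty on the new problem gives the claim.

For the other problems, add one decision with $g\equiv t$. The enlarged problem satisfies A1, has gap $t$, and has batch gaps $\max(G,t)$. It therefore suffices to show that each original batch satisfies $\mathbb P\{G<t\}\le\alpha/B$.

In P1, $mG$ is the distance from an integer to $1/2$, so $G\ge t$ always.

In P3 and P4, each coordinate of the batch sum has a log-concave density and variance at least $m/3$, even with repeated indices. A log-concave density with standard deviation $\sigma$ is at most $1/\sigma$ [Lovász and Vempala, 2007, Lemma 5.5]. Each coordinate therefore has absolute value at most $u\sqrt m$ with probability at most $4u$, and the coordinates are independent. For P3, this gives $\mathbb P\{G<t\}\le(4t\sqrt m)^p=\alpha/B$. For P4, with $J=\lceil\log_2(B/\alpha)\rceil$, it gives

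$$\mathbb P\{G<t\}\le\prod_{j=1}^J\frac{j^2}{2J^2}\le2^{-J}\le\frac\alpha B.\qquad\square$$

P1 and P2 show that the first two terms of (12) cannot be improved. P3 shows that reaching excess $O(1/m)$ requires at least of order $m^{p/2}$ batches, so the exponent in the number of solves must grow with the dimension. P4 shows that, under A2 alone and with polynomially many batches, the gain over $m^{-1/2}$ can be limited to a factor of order $\log^2m$. In that regime, the $o(m^{-1/2})$ of Theorem 2 cannot be replaced by any faster power of $m$.

## 6 Conclusions

For bounded problems satisfying a functional central limit theorem, overlap changes what batch gaps can certify. Even with superpolynomially many independent batches, an honest bound retains the median bias. The joint law of overlapping windows determines the true gap to within $o(m^{-1/2})$, and Theorem 1 turns this into a bound with finite-sample coverage. Under the finite-dimensional condition A3, random overlapping batches attain the optimal worst-case rate $n^{-1/2}+m^{-1}$.

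The results require a known bound on the cost difference at an optimal solution. The lower bounds concern procedures that see only gaps of batches of a single size, chosen independently of the data. The sliding-window rate proved here improves on $m^{-1/2}$ by only a logarithmic factor, and we do not claim that (5) is competitive at practical sample sizes. Whether sliding windows alone can give a polynomial gain on finite or convex problems remains open.
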